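# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONTINUITY OF THE SOLUTION SETS OF PARAMETRIC SUBDIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution set of a parametric evolution inclusion governed by a time-dependent convex subdifferential in a separable Hilbert space. We assume the usual time regularity of the potential and continuous initial data of bounded energy, with bounds locally uniform in the parameter. No compactness is assumed. The orientor field has linear growth and is either Lipschitz with closed values, or one-sided Lipschitz and upper hemicontinuous with closed convex values. Consider all such fields that depend continuously on the parameter, uniformly on bounded sets. We prove that the solution set is Hausdorff continuous for all of them if and only if the resolvents of the subdifferential are continuous in the parameter, in $L^1$ in time and uniformly on bounded sets. Necessity already follows from the constant fields equal to balls. We also characterize Kuratowski continuity and Vietoris continuity with compact values. Under quantitative hypotheses we obtain a Hölder estimate with the optimal exponent $1/2$. Applications to optimal control and to homogenization on $\mathbb R^N$ are included.

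## 1. INTRODUCTION

Let $H$ be a real separable Hilbert space, $T=[0,b]$, and $E$ a metric space. We are concerned with the solution set $S(\lambda)\subseteq C(T,H)$ of

$$-\dot x(t)\in\partial\varphi(t,x(t),\lambda)+F(t,x(t),\lambda)\ \text{ a.e. on }T,\qquad x(0)=x_0(\lambda),\tag{1}$$

where $\varphi$ is convex in $x$ and $\lambda\in E$.

Papageorgiou [18, Theorems 3.5 and 3.6] proved that $S$ is Vietoris and Hausdorff continuous. He assumed that $\varphi$ is Mosco continuous in $\lambda$, and that $F$ is convex-valued, Lipschitz in $x$ and Hausdorff continuous in $\lambda$. He also required compactness, uniform in $\lambda$, either of the sublevel sets of $\varphi$ or of the images of bounded sets under $F$. See [12] for an earlier version.

Later work treats nonconvex control constraints (Tolstonogov [20]), nonconvex potentials (Adly–Zakaryan [1]), evolution triples (Papageorgiou–Rădulescu–Repovš [19]), and Galerkin approximation of one-sided Lipschitz parabolic inclusions (Beyn–Emmrich–Rieger [4]). As far as we know, the results on Hausdorff convergence in this line of work give only sufficient conditions and rely on compactness. Equivalences are known for the convergence of individual autonomous gradient flows; see Attouch [2] and Muratori–Savaré [17].

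We determine exactly when $S$ is continuous. Put $J(t,z,\lambda)=(I+\partial\varphi(t,\cdot,\lambda))^{-1}z$. For a sequence $\lambda_n\to\lambda$ consider the conditions

$(R)$: $\displaystyle\int_0^b\|J(t,z,\lambda_n)-J(t,z,\lambda)\|\,dt\to0$ for every $z\in H$;

$(R_u)$: the convergence in $(R)$ is uniform for $z$ in bounded sets.

Under the time regularity hypothesis $H(\varphi)$ and the hypothesis $H_0$ on the initial data, we prove the following for the fields described in $H(F)$ below.

- $(R_u)$ is necessary and sufficient for Hausdorff convergence of the solution sets for all fields that converge uniformly on bounded sets (Theorem 3.7). It is enough to test the fields $F\equiv r\mathbb B$, where $\mathbb B$ is the closed unit ball, from the given initial points.
- $(R)$ is necessary and sufficient for Kuratowski convergence for all fields that converge pointwise. It also gives Hausdorff convergence when the limit field has compact values (Theorem 3.5).
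- Vietoris convergence to a compact set holds for all pointwise convergent fields exactly when $(R_u)$ holds and the limit potential is of compact type at every admissible time $t<b$ (Theorem 3.8).

The continuity theorems of [18] follow (Corollary 3.9). Theorem 3.10 gives a Hölder estimate in terms of the epigraphs or the resolvents. For autonomous potentials, $(R_u)$ is the bounded-Hausdorff (Attouch–Wets [3]) convergence of the graphs of the subdifferentials. In general it is weaker than such convergence at almost every time (Section 5(ii)). The necessity statements concern classes of fields; a particular field may be stable under weaker conditions.

The main new tool is Proposition 3.6. It shows quantitatively that the sets of trajectories generated by controls in balls determine which control produces which trajectory.

Several other tools are borrowed. Our treatment of one-sided Lipschitz fields uses the extremal aiming of Krasovskii–Subbotin [14] and the Filippov–Pliś estimates of Donchev–Farkhi [9] and Din–Donchev–Kolev [8]. Existence and relaxation without compactness are known in closely related settings [7, 8, 11]. The square-root estimates follow an argument of Moreau [16]; see also [15].

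## 2. PRELIMINARIES

We write $h$ for the Hausdorff distance, $\sigma(\cdot,D)$ for the support function of $D$, and $|D|=\sup_{v\in D}\|v\|$. The norm of $L^q(T,H)$ is $\|\cdot\|_q$. Selections are always measurable. A proper convex l.s.c. function $\phi$ is of *compact type* if the sets $\{x:\|x\|\le c,\ \phi(x)\le c\}$ are compact.

The following two hypotheses are assumed throughout. Here $T_0\subseteq T$ has full measure and contains $0$, $\alpha\in[\frac12,1]$, and $\beta=1/(1-\alpha)\in[2,\infty]$.

**$H(\varphi)$:**

1. For $t\in T_0$ and $\lambda\in E$, $\varphi(t,\cdot,\lambda)$ is proper, convex and l.s.c.
2. For every compact $B\subseteq E$ and $r>0$ there is $K>0$ with the following property. For each $\lambda\in B$ there are nondecreasing functions $\theta_1,\theta_2$, with $\theta_1$ absolutely continuous and $\|\dot\theta_1\|_\beta+\theta_2(b)-\theta_2(0)\le K$. If $t\le s$ belong to $T_0$, $\|x\|\le r$ and $\varphi(t,x,\lambda)<\infty$, then $\varphi(t,x,\lambda)+K\ge1$, and some $\hat x$ satisfies
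$$\|\hat x-x\|\le(\theta_1(s)-\theta_1(t))(\varphi(t,x,\lambda)+K)^\alpha,$$
$$\varphi(s,\hat x,\lambda)\le\varphi(t,x,\lambda)+(\theta_2(s)-\theta_2(t))(\varphi(t,x,\lambda)+K).$$

**$H_0$:** $x_0:E\to H$ is continuous, and $\varphi(0,x_0(\lambda),\lambda)$ is bounded above on compact subsets of $E$.

*Remark.* $H(\varphi)$ is the condition of Kenmochi [13] and Yotsutani [21] used in [18], except that $\theta_1,\theta_2$ may depend on $\lambda$. To put the condition of [18] in this form, replace its two functions by their variations and increase $K$; this also covers $\alpha<\frac12$. The lower bound on $\varphi+K$ is implicit there. We do not assume Mosco continuity.

**Theorem 2.1** (Yotsutani [21]). *Let $s\in T_0\setminus\{b\}$, $\varphi(s,y,\lambda)<\infty$ and $f\in L^2(T,H)$. The problem $-\dot x\in\partial\varphi(t,x,\lambda)+f$, $x(s)=y$, has a unique solution in $W^{1,2}([s,b],H)$. The function $t\mapsto\varphi(t,x(t),\lambda)$ is measurable and essentially bounded.*

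For $s=0$ and $y=x_0(\lambda)$ we denote this solution by $p(f,\lambda)$. Thus $x\in S(\lambda)$ means that $x=p(f,\lambda)$ for some $f\in L^2(T,H)$ with $f(t)\in F(t,x(t),\lambda)$ a.e. Monotonicity gives

$$\|p(f,\lambda)(t)-p(g,\lambda)(t)\|\le\int_0^t\|f-g\|.\tag{2}$$

Let $J_\kappa=(I+\kappa\partial\varphi)^{-1}$ and $A_\kappa=(I-J_\kappa)/\kappa$, so that $J=J_1$. For their standard properties see [6].

**Lemma 2.2.** *Let $B\subseteq E$ be compact, $\rho>0$ and $0<\kappa\le1$. The following hold for $\lambda\in B$, with constants depending only on $B,\rho$ and, in (b) and (c), on $\kappa$.*

*(a) If $\|f\|_2\le\rho$ and $x=p(f,\lambda)$, then $\|x\|_\infty+\|\dot x\|_2\le C$ and $|\varphi(t,x(t),\lambda)|\le C$ for all $t\in T_0$.*

*(b) If $\|z\|\le\rho$ and $0<\nu\le1$, the problem*
$$-\nu\dot x\in\partial\varphi(t,x,\lambda)+(x-z)/\kappa,\qquad x(0)=x_0(\lambda),\tag{3}$$
*has a solution with $\|x\|_\infty+\sqrt\nu\,\|\dot x\|_2\le C$. The function $J_\kappa(\cdot,z,\lambda)$ is measurable, and $\|x-J_\kappa(\cdot,z,\lambda)\|_2\le C\sqrt\nu$.*

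*(c) If $\|z\|\le\rho$, $t\in T_0$ and $j=J_\kappa(t,z,\lambda)$, then $\|j\|\le C$ and $\varphi(t,j,\lambda)\le C$.*

*Proof.* We omit $\lambda$.

*Step 1: an energy inequality.* Let $s\in T_0$, and let $x\in W^{1,2}([s,s'],H)$ satisfy $\|x\|\le r$ and $\varphi(s,x(s))<\infty$. Let $\xi\in L^2$ satisfy $\xi(t)\in\partial\varphi(t,x(t))$ a.e., and let $q\ge0$ be absolutely continuous. Suppose that $\mathcal E(t)=\varphi(t,x(t))+K+q(t)\ge1$ is measurable and essentially bounded. We claim that for a.e. $t$

$$\log\mathcal E(t)\le\log\mathcal E(s)+2K+\int_s^t\frac{(\xi,\dot x)+\dot q+\|\xi\|\dot\theta_1\mathcal E^\alpha}{\mathcal E}.\tag{4}$$

For $t_1<t_2$, test the subgradient $\xi(t_2)$ with the point $\hat x$ associated with $x(t_1)$. Writing $\Delta$ for increments and using $\log u\le u-1$, we get

$$\Delta\log\mathcal E\le\Delta\theta_2+\frac{(\xi(t_2),\Delta x)+\Delta q+\|\xi(t_2)\|\,\Delta\theta_1\,\mathcal E(t_1)^\alpha}{\mathcal E(t_1)}.\tag{5}$$

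Take $t_2=t_1+\tau$, divide by $\tau$, integrate in $t_1$ between two Lebesgue points of $\log\mathcal E$, and let $\tau\to0$. This proves (4) between those points, with $K$ in place of $2K$.

Since $\xi\in L^2$, there are Lebesgue points $t_2\downarrow s$ with $\|\xi(t_2)\|^2(t_2-s)\to0$. Along them, (5) with $t_1=s$ gives $\limsup\log\mathcal E(t_2)\le\log\mathcal E(s)+K$. This proves (4).

*Step 2: reference curves.* By $H_0$ and $H(\varphi)$, for all sufficiently large $c_0$ and every $s\in T_0$ there is $y_s$ with $\|y_s\|\le c_0$ and $\varphi(s,y_s)\le c_0$. Take $r=c_0+1$. Convexity and the lower bound on $r\mathbb B$ give

$$\varphi(t,x)\ge-C(1+\|x\|)\qquad(t\in T_0,\ x\in H).\tag{6}$$

Assertion (c) follows because $j$ minimizes $\varphi(t,\cdot)+\|\cdot-z\|^2/(2\kappa)$.

Let $w$ solve $-\dot w\in\partial\varphi(t,w)$, starting at time $s$ from any $y$ with $\|y\|\le c_0$ and $\varphi(s,y)\le c_0$. As long as $\|w\|\le r$, (4) with $q=0$ yields

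$$\log\mathcal E(t)+\tfrac12\int_s^t\|\dot w\|^2/\mathcal E\le c_1+Y(t),\qquad Y(t)=\int_s^t\dot\theta_1^2\mathcal E,$$

where $c_1=\log(c_0+K)+2K$. Hence $\dot Y\le\dot\theta_1^2e^{c_1+Y}$. If $\int_s^{s'}\dot\theta_1^2\le\frac12e^{-c_1}$, then $Y\le\log2$. It follows that $\mathcal E\le2e^{c_1}$ a.e. and $\int\|\dot w\|^2\le c_2$, with $c_2$ depending only on $c_1$. If also $c_2(s'-s)<1$, then $w$ stays in $r\mathbb B$, and

$$\|w(t)-y\|\le\sqrt{c_2(t-s)}\qquad(s\le t\le s').\tag{7}$$

We can therefore divide $T$ into a uniformly bounded number of intervals, each carrying such a curve $w$.

*Step 3: bounds on $x$.* Problem (3) is solved by Picard iteration, using Theorem 2.1 for $\varphi/\nu$. We treat (a) and (b) together by writing
$$\xi=-\nu\dot x-\omega(x-z)-f\in\partial\varphi(t,x).$$
In (a), $\nu=1$ and $\omega=0$; in (b), $\omega=1/\kappa$ and $f=0$. On each interval of Step 2,

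$$\frac\nu2\frac d{dt}\|x-w\|^2+\varphi(t,x)+\omega(x-z,x-w)\le C+(\|f\|+\nu\|\dot w\|)\|x-w\|.\tag{8}$$

In (a), monotonicity gives $\frac d{dt}\|x-w\|\le\|f\|$. In (b), (6) and (8) give $\frac d{dt}\|x-w\|\le\|\dot w\|$ whenever $\|x-w\|$ exceeds a constant independent of $\nu$. Passing through the intervals, we obtain $\|x\|_\infty\le C$. Integration of (8) then gives $\int_0^b\varphi(t,x)\le C$.

Now apply (4) with a larger $r$ and $q=\frac\omega2\|x-z\|^2$. Since $(\xi,\dot x)+\dot q=-\nu\|\dot x\|^2-(f,\dot x)$, Young's inequality gives

$$\log\mathcal E(t)+\frac\nu2\int_0^t\frac{\|\dot x\|^2}{\mathcal E}\le C+C\int_0^b\bigl(\|f\|^2+\dot\theta_1^2\mathcal E^{2\alpha-1}\bigr).$$

The right side is bounded, because $\int\dot\theta_1^2\mathcal E^{2\alpha-1}\le\|\dot\theta_1\|_\beta^2\|\mathcal E\|_1^{2\alpha-1}$. Thus $\mathcal E\le C$ a.e. and $\nu\|\dot x\|_2^2\le C$. The energy bound extends to every $t\in T_0\setminus\{0\}$: apply $H(\varphi)(2)$ from times increasing to $t$ and use lower semicontinuity.

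Finally, (3) says that $x(t)=J_\kappa(t,z-\kappa\nu\dot x(t))$. Hence $\|x(t)-J_\kappa(t,z)\|\le\kappa\nu\|\dot x(t)\|$. This gives the last estimate in (b) and, on letting $\nu\to0$, measurability. ∎

We also use the weak norm $|f|_w=\sup_{s\le t}\|\int_s^tf\|$.

**Lemma 2.3.** *(a) If $\lambda$ lies in a compact set $B$ and $\|f\|_2,\|g\|_2\le\rho$, then*
$$\|p(f,\lambda)-p(g,\lambda)\|_\infty\le C|f-g|_w^{1/2}.$$

*(b) Let $W(t)\subseteq H$ be compact, with $|W(t)|\le\psi(t)$ and $\psi\in L^2$. The selections of $W$ form a totally bounded set for $|\cdot|_w$. A sequence of selections converging weakly in $L^2$ converges in $|\cdot|_w$.*

*Proof.* (a) Let $d=p(f,\lambda)-p(g,\lambda)$. Then $\frac12\|d(t)\|^2\le-\int_0^t(f-g,d)$. Integrate by parts and use Lemma 2.2(a).

(b) Let $f_n$ be selections, and let $P_i$ be finite-rank orthogonal projections increasing to $I$. By dominated convergence, $\int_0^b\sup_n\|(I-P_i)f_n\|\to0$. The Arzelà–Ascoli theorem now shows that the primitives of the $f_n$ are relatively compact in $C(T,H)$. Both assertions follow. ∎

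## 3. CONTINUOUS DEPENDENCE RESULTS

When a sequence $\lambda_n\to\lambda$ is given, we take $B=\{\lambda_n\}_{n\ge1}\cup\{\lambda\}$. We first relate $(R)$ and $(R_u)$ to the map $p$.

**Proposition 3.1.** *$(R)$ holds if and only if $p(f,\lambda_n)\to p(f,\lambda)$ in $C(T,H)$ for every $f\in L^2(T,H)$. $(R_u)$ holds if and only if this convergence is uniform on bounded subsets of $L^2(T,H)$.*

*Proof.* We prove the uniform statement. The same proof, with single elements in place of bounded sets, gives the pointwise one. Put
$$\Theta_n^\kappa(t,z)=\|J_\kappa(t,z,\lambda_n)-J_\kappa(t,z,\lambda)\|.$$

Assume $(R_u)$. Since $\Theta_n^\kappa$ is $2$-Lipschitz in $z$, every $y\in W^{1,2}(T,H)$ and every integer $l\ge1$ satisfy

$$\int_0^b\Theta_n^\kappa(t,y(t))\,dt\le\sum_{i<l}\int_0^b\Theta_n^\kappa(t,y(ib/l))\,dt+\frac{2b}l\|\dot y\|_1.\tag{9}$$

For $\kappa=1$, the left side therefore tends to zero uniformly on bounded subsets of $W^{1,2}$.

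Let $0<\kappa<1$, and put
$$j=J_\kappa(t,z,\lambda),\qquad \zeta=j+(z-j)/\kappa,\qquad j'=J(t,\zeta,\lambda_n).$$
Then $j=J(t,\zeta,\lambda)$ and $j'=J_\kappa(t,z+(1-\kappa)(j'-j),\lambda_n)$. Hence $\Theta_n^\kappa(t,z)\le2\Theta_n^1(t,\zeta(t))$. By Lemma 2.2(b), for bounded $z$ the functions $\zeta$ lie within $C\sqrt\nu$ in $L^2$ of a bounded subset of $W^{1,2}$, for every $\nu$. So $\int\Theta_n^\kappa(t,z)\,dt\to0$ uniformly for bounded $z$. The conclusion drawn from (9) thus holds for each $\kappa\in(0,1]$.

Let $\|f\|_2\le\rho$, and solve
$$\dot y+A_\kappa(t,y,\lambda)+f=0,\qquad y(0)=x_0(\lambda).$$
For fixed $\kappa$, these solutions are bounded in $W^{1,2}$. Let $v=p(f,\lambda_n)$ and $\xi=-\dot v-f$. Write $y=J_\kappa(t,y,\lambda_n)+\kappa A_\kappa(t,y,\lambda_n)$. Monotonicity gives
$$(\xi-A_\kappa(t,y,\lambda_n),v-y)\ge-\tfrac\kappa4\|\xi\|^2.$$
Consequently
$$\tfrac12\tfrac d{dt}\|v-y\|^2\le\tfrac\kappa4\|\xi\|^2+\kappa^{-1}\Theta_n^\kappa(t,y)\|v-y\|.$$
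The same estimate holds with $\lambda$ in place of $\lambda_n$, without the last term. By [6, Lemma A.5] and Lemma 2.2(a),

$$\|p(f,\lambda_n)-p(f,\lambda)\|_\infty\le\|x_0(\lambda_n)-x_0(\lambda)\|+C\sqrt\kappa+\frac1\kappa\int_0^b\Theta_n^\kappa(t,y(t))\,dt,$$

with $C$ independent of $\kappa$. Let $n\to\infty$ and then $\kappa\to0$.

Conversely, let $\|z\|\le\rho$ and fix $\nu$. Let $u,u_n$ solve (3) with $\kappa=1$ for $\lambda,\lambda_n$. Their subgradients are $\xi=z-u-\nu\dot u$ and $\xi_n=z-u_n-\nu\dot u_n$. With $f=-\dot u-\xi$ we have $u=p(f,\lambda)$ and $\|f\|_2\le C_\nu$. Put $v_n=p(f,\lambda_n)$ and $\varepsilon_n=\|v_n-u\|_\infty$. By hypothesis, $\varepsilon_n\to0$ uniformly in $z$.

Since $\xi+\dot u-\dot v_n\in\partial\varphi(t,v_n,\lambda_n)$, monotonicity gives

$$0\le\int_0^b(\xi-\xi_n,u-u_n)+\int_0^b(\xi-\xi_n,v_n-u)+\int_0^b(\dot u-\dot v_n,v_n-u_n).$$

The first integral is at most $-\|u-u_n\|_2^2+\frac\nu2\varepsilon_n^2$. The other two are at most $C_\nu\varepsilon_n$, the last after an integration by parts. Lemma 2.2(b) now yields
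$$\|\Theta_n^1(\cdot,z)\|_2\le C\sqrt\nu+C_\nu\sqrt{\varepsilon_n}.$$
Let $n\to\infty$ and then $\nu\to0$. ∎

Our hypothesis on the orientor field is the following.

**$H(F)$:** $F$ has nonempty closed values and is measurable in $t$. For every compact $B\subseteq E$ there are $a\in L^2_+$ and $k\in L^1_+$ such that, for $\lambda\in B$, a.e. $t$ and all $x,y\in H$, we have $|F(t,x,\lambda)|\le a(t)(1+\|x\|)$. In addition, one of the following alternatives holds throughout.

- (L) $h(F(t,x,\lambda),F(t,y,\lambda))\le k(t)\|x-y\|$.
- (O) The values are convex, and $\sigma(e,F(t,\cdot,\lambda))$ is upper semicontinuous for every $e\in H$. For each $v\in F(t,x,\lambda)$ there is $w\in F(t,y,\lambda)$ with $(v-w,x-y)\ge-k(t)\|x-y\|^2$.

Let $\gamma(z;\mu,\lambda)$ be the Hausdorff distance, for $|\cdot|_w$, between the sets of selections of $F(\cdot,z,\mu)$ and $F(\cdot,z,\lambda)$. We consider two modes of convergence:

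$(W)$: $\gamma(z;\lambda_n,\lambda)\to0$ for every $z\in H$;

$(W_u)$: this convergence is uniform for $z$ in bounded sets.

*Remark.* Since $\gamma(z;\mu,\lambda)\le\int_0^bh(F(t,z,\mu),F(t,z,\lambda))\,dt$, Hausdorff continuity of $F$ in $\lambda$ implies $(W)$. Rapid oscillations in time are also allowed.

We first work under (O) and fix a compact $B$. For $0\le\varepsilon\le1$, call $(y,f,\zeta)$ an *$\varepsilon$-solution for $\mu\in B$* if $\zeta$ is measurable and

$$y=p(f,\mu),\qquad f(t)\in F(t,\zeta(t),\mu),\qquad\|\zeta(t)-y(t)\|\le\varepsilon\quad\text{a.e.}$$

Solutions are $0$-solutions. Suppose only that the first two relations hold and that $\|\zeta(t)\|\le1+\sup_{s\le t}\|y(s)\|$. Then (2) and Gronwall's lemma give $\|y\|,\|\zeta\|\le R$ and $\|f\|\le\psi:=a(1+R)$, with $R$ depending only on $B$. Lemma 2.2 gives $\|y(t)-y(s)\|\le C_1|t-s|^{1/2}$.

For $\varepsilon>0$, fix a partition $0=t_0<\dots<t_l=b$ with $t_j\in T_0$ for $j<l$ and $C_1(t_{j+1}-t_j)^{1/2}\le\varepsilon/2$. Once $y$ is defined on $[0,t_j]$, choose $z_j$ within $\varepsilon/2$ of $y(t_j)$. On $(t_j,t_{j+1}]$ put $\zeta=z_j$ and let $f$ be any selection of $F(\cdot,z_j,\mu)$. The preceding bounds show that the result is an $\varepsilon$-solution. We call it an *$\varepsilon$-polygon*.

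Given an approximate solution $(y',f',\zeta')$ for $\mu$, condition (O) and Aumann's selection theorem allow us to choose these selections so that

$$(f-f',\zeta-\zeta')\ge-k\|\zeta-\zeta'\|^2\quad\text{a.e.}\tag{10}$$

We then say that they are *aimed at $y'$*. If two $\varepsilon$-solutions for $\mu$ satisfy (10), then
$$\tfrac12\tfrac d{dt}\|y-y'\|^2\le k(\|y-y'\|+2\varepsilon)^2+4\psi\varepsilon.$$
Gronwall's lemma gives

$$\|y-y'\|_\infty\le C\sqrt\varepsilon.\tag{11}$$

**Lemma 3.2.** *Assume $H(F)$ with (O), $(R)$ and $(W)$. Let $(y_n,f_n,\zeta_n)$ be $\varepsilon_n$-solutions for $\lambda_n$, with $\varepsilon_n\to0$ and $y_n\to x$ uniformly. Then $x\in S(\lambda)$.*

*Proof.* We may assume that $f_n\rightharpoonup f$ in $L^2$. By Proposition 3.1, $d_n=y_n-p(f,\lambda_n)$ converges uniformly. Therefore $\frac12\|d_n(t)\|^2\le-\int_0^t(f_n-f,d_n)\to0$, and $x=p(f,\lambda)$.

Fix $z\in H$, and choose selections $w_n$ of $F(\cdot,z,\lambda_n)$ with
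$$(f_n-w_n,\zeta_n-z)\ge-k\|\zeta_n-z\|^2.$$
By $(W)$, $w_n$ is within $o(1)$ in $|\cdot|_w$ of the weakly compact set of selections of $F(\cdot,z,\lambda)$. A subsequence thus converges weakly to such a selection. Integrate the inequality over measurable sets and pass to the limit. This gives

$$(f(t),z-x(t))\le\sigma(z-x(t),F(t,z,\lambda))+k(t)\|z-x(t)\|^2\quad\text{a.e.}$$

Outside one null set, this holds for all $z$ in a countable dense set. Divide by $\|z-x(t)\|$, and let $z\to x(t)$ with $(z-x(t))/\|z-x(t)\|\to e$, an arbitrary unit vector. Local boundedness and upper semicontinuity give $(f(t),e)\le\sigma(e,F(t,x(t),\lambda))$. Hence $f(t)\in F(t,x(t),\lambda)$. ∎

**Proposition 3.3.** *Assume $H(F)$ and let $\mu\in B$.*

*(a) Under (O), $S(\mu)$ is nonempty and closed. Every $\varepsilon$-solution for $\mu$ is within $C\sqrt\varepsilon$ of $S(\mu)$.*

*(b) Under (L), $\overline{\operatorname{co}}F$ satisfies (O), and its solution set is $\overline{S(\mu)}$.*

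*Proof.* (a) Start with any $\varepsilon$-solution, $\varepsilon>0$. Construct successive $4^{-i}\varepsilon$-polygons, each aimed at its predecessor. By (11), they converge uniformly to a function within $C\sqrt\varepsilon$ of the starting one. Lemma 3.2, applied to the constant sequence $\mu$, shows that the limit is a solution. The same lemma gives closedness.

(b) Taking closed convex hulls does not increase $h$, so (O) holds. Let $x=p(f,\mu)$ solve the convexified inclusion, and put $G(t)=F(t,x(t),\mu)$. By [10, Theorem 1.5], the $L^2$ selections of $\overline{\operatorname{co}}G$ form the closed convex hull of those of $G$. A finite convex combination of selections is the weak limit of functions switching rapidly among them. Lemma 2.3 therefore gives, for each $\varepsilon>0$, a selection $g_0$ of $G$ with $\|p(g_0,\mu)-x\|_\infty\le\varepsilon$.

We now use Filippov's iteration. Put $y_0=x$ and $y_{i+1}=p(g_i,\mu)$. For $i\ge1$, choose $g_i(t)\in F(t,y_i(t),\mu)$ with $\|g_i-g_{i-1}\|\le2k\|y_i-y_{i-1}\|$. By (2),
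$$\|y_{i+1}(t)-y_i(t)\|\le\varepsilon\Bigl(2\int_0^tk\Bigr)^i\Big/\,i!\,.$$
Thus $y_i$ converges uniformly, and $g_i$ converges a.e. and in $L^1$. The limit of $y_i$ belongs to $S(\mu)$ and is within $\varepsilon e^{2\|k\|_1}$ of $x$. ∎

Convexification preserves compactness of values and does not increase $\gamma$. Hausdorff distances and Kuratowski limits are unchanged by taking closures. *We may therefore assume (O) in the proofs below.*

**Lemma 3.4.** *Assume $H(F)$ with (O). Let $\lambda,\mu\in B$, $0<\varepsilon\le1$ and $x\in S(\lambda)\cup S(\mu)$. There is an $\varepsilon$-polygon $(y,f,\zeta)$ for $\lambda$ such that*

$$\operatorname{dist}(x,S(\lambda))+\operatorname{dist}(x,S(\mu))\le C\Bigl(\varepsilon+\|p(f,\mu)-p(f,\lambda)\|_\infty+\Bigl[\sum_{j<l}\gamma(z_j;\mu,\lambda)\Bigr]^{1/2}\Bigr)^{1/2}.\tag{12}$$

*The nodes $z_j$ may be chosen by any rule that keeps them within $\varepsilon/2$ of $y(t_j)$. If $x\in S(\lambda)$, the polygon can be chosen independently of $\mu$, with $\|x-y\|_\infty\le C\sqrt\varepsilon$.*

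*Proof.* On $(t_j,t_{j+1}]$ choose a selection $f$ of $F(\cdot,z_j,\lambda)$ and a selection $g$ of $F(\cdot,z_j,\mu)$ as follows. If $x\in S(\lambda)$, aim $f$ at $x$; otherwise aim $g$ at $x$. Then choose the other selection so that the weak norm of $f-g$ on this interval is at most $\gamma(z_j;\mu,\lambda)$. This is possible because the sets of selections are weakly compact.

Put $y'=p(g,\mu)$, and let $\delta$ be the quantity in the outer parentheses of (12). Lemma 2.3(a) gives $\|y-y'\|_\infty\le C\delta$. For $\delta$ bounded away from zero, (12) follows from the uniform bound on solutions.

For small $\delta$, $(y',g,\zeta)$ is a $C\delta$-solution for $\mu$. By (11), $x$ is within $C\sqrt\delta$ of one of $y,y'$, and hence of both. Proposition 3.3(a) completes the proof of (12). The last assertion follows from the construction and (11). ∎

We use repeatedly that Hausdorff and Vietoris convergence are equivalent when the limit set is compact.

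**Theorem 3.5.** *Assume $H(\varphi)$ and $H_0$, and let $\lambda_n\to\lambda$. The following are equivalent.*

*(a) $(R)$ holds.*

*(b) For every $F$ satisfying $H(F)$ and $(W)$, $\overline{S(\lambda_n)}\to\overline{S(\lambda)}$ in the sense of Kuratowski.*

*(c) For every such $F$ for which $F(\cdot,\cdot,\lambda)$ has compact values, $\overline{S(\lambda)}$ is compact and $\overline{S(\lambda_n)}\to\overline{S(\lambda)}$ in the Hausdorff and Vietoris senses.*

*Proof.* Either (b) or (c), applied to $F=\{f(t)\}$, implies (a) by Proposition 3.1.

Assume (a). Lemma 3.2 gives $\limsup S(\lambda_n)\subseteq S(\lambda)$. For $x\in S(\lambda)$, apply (12) with $\mu=\lambda_n$ and a polygon independent of $n$. We get $\limsup_n\operatorname{dist}(x,S(\lambda_n))\le C\sqrt\varepsilon$ for every $\varepsilon$. This proves (b).

For (c), fix $\varepsilon$. We construct finite sets $Z_j$ from which the nodes can always be chosen. Put $Z_0=\{x_0(\lambda)\}$, and suppose that $Z_0,\dots,Z_{j-1}$ are given. The forcing terms of all polygons on $[0,t_j]$ with these nodes take values in one compact-valued multifunction bounded by $\psi$. By Lemma 2.3, their endpoints $y(t_j)$ form a totally bounded set. Let $Z_j$ be a finite $\varepsilon/2$-net in this set.

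The forcing terms of the completed polygons form a totally bounded set for $|\cdot|_w$. By Lemma 2.3(a) and Proposition 3.1, $p(f,\lambda_n)\to p(f,\lambda)$ uniformly on it. Only finitely many nodes occur, so $(W)$ and (12) give
$$\limsup_nh(S(\lambda_n),S(\lambda))\le C\sqrt\varepsilon.$$
Moreover, $S(\lambda)$ lies within $C\sqrt\varepsilon$ of finitely many step functions $\zeta$. It is therefore totally bounded and, being closed, compact. ∎

We turn to Hausdorff continuity without compactness. The solution set for $F\equiv r\mathbb B$ is
$$S_r(\lambda)=\{p(f,\lambda):\|f\|_\infty\le r\}.$$
A curve in $S_r(\lambda)$ may be close to a curve in $S_r(\mu)$ with an entirely different control. Nevertheless, the following estimate holds.

**Proposition 3.6.** *Let $\lambda,\mu\in E$, $r>0$ and $h_r=h(S_r(\lambda),S_r(\mu))$. If $\|f\|_\infty\le M\le r/2$, then*

$$\|p(f,\lambda)-p(f,\mu)\|_\infty\le48\Bigl(h_r+\sqrt{b\,r\,h_r}+\frac{bM^2}r\Bigr).\tag{13}$$

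*Proof.* Fix $\varepsilon>h_r$. Put $u=p(f,\lambda)$, $v=p(f,\mu)$ and $d(t)=\|u(t)-v(t)\|$. Note that $d(0)\le\varepsilon$.

*Claim.* Suppose that $\tau>0$, $L=d(t)\ge2r\tau+3\varepsilon$, and $d\ge L$ on $[t,t+\tau]\subseteq T$. Then

$$d(t+\tau)\le L+24\varepsilon+48M^2\tau/r.\tag{14}$$

To prove this, choose a curve in $S_r(\lambda)$ within $\varepsilon$ of $v$. Keep its control until time $t$, and then steer towards $u$ with the feedback
$$g(s)\in r\,\partial\|\cdot\|\,(X(s)-u(s)).$$
This field satisfies (O), so Proposition 3.3 provides the resulting curve $X\in S_r(\lambda)$. Choose $Y=p(g',\mu)$ with $\|g'\|_\infty\le r$ and $\|X-Y\|_\infty\le\varepsilon$.

Put $y_1=X-u$ and $y_2=v-Y$, and write $e_i=y_i/\|y_i\|$ where $y_i\neq0$. Then

$$\|y_1(t)\|\le L+\varepsilon,\qquad\|y_2(t)\|\le2\varepsilon,\qquad\|y_1+y_2\|\ge L-\varepsilon\ \text{ on }[t,t+\tau].\tag{15}$$

Monotonicity gives $\frac d{ds}\|y_2\|\le3r/2$. By (15), on $[t,t+\tau]$ we therefore have
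$$\|y_1\|\ge L-3\varepsilon-3r\tau/2\ge r\tau/2.$$
In particular $g=re_1$ there. Monotonicity also gives

$$\frac d{ds}\|y_1\|\le-r+(f,e_1)\le-\frac r2,\qquad\frac d{ds}\|y_2\|\le r-(f,e_2),\tag{16}$$

the second inequality holding where $y_2\ne0$. The first inequality and (15) imply $\|y_2(s)\|\ge r(s-t)/2-2\varepsilon$. Thus
$$\|y_2(s)\|\ge r(s-t)/4\quad\text{when }s-t\ge8\varepsilon/r.$$

Let $\Phi=\|y_1\|+\|y_2\|$ and $Q=\max_{[t,t+\tau]}\Phi-L+\varepsilon\ge0$. By (15),
$$\|y_1\|\,\|y_2\|\,\|e_1-e_2\|^2=\Phi^2-\|y_1+y_2\|^2\le2Q\Phi.$$
For $s-t\ge8\varepsilon/r$, the lower bounds on $\|y_1\|$ and $\|y_2\|$ yield
$$\|e_1-e_2\|^2\le\frac{12Q}{r(s-t)}.$$

On this part of the interval, the terms $\pm r$ in (16) cancel, and $\dot\Phi\le M\|e_1-e_2\|$. On the initial part, of length at most $8\varepsilon/r$, we have $\dot\Phi\le r$. Since $\Phi(t)\le L+3\varepsilon$, integration gives

$$Q\le12\varepsilon+2M\sqrt{12Q\tau/r}\le12\varepsilon+\tfrac12Q+24M^2\tau/r.$$

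Finally $d\le\Phi+\varepsilon\le L+Q$, which proves (14).

Now fix $\tau>0$ and put
$$q=24\varepsilon+48M^2\tau/r,\qquad L_i=2r\tau+3\varepsilon+iq,\qquad I=\lfloor b/\tau\rfloor+1.$$
Suppose that $d(t^*)>L_I$ for some $t^*$. For $0\le i\le I$, let $s_i$ be the last time before $t^*$ at which $d=L_i$. Then $d>L_i$ on $(s_i,t^*]$.

For $i<I$, apply the claim at $s_i$ with length $\tau_i=\min\{\tau,t^*-s_i\}$. It gives $d(s_i+\tau_i)\le L_{i+1}$. Hence $\tau_i=\tau$ and $s_{i+1}\ge s_i+\tau$. This implies $s_I\ge I\tau>b$, a contradiction.

Using $M\le r/2$, we conclude that
$$\|d\|_\infty\le L_I\le14r\tau+24b\varepsilon/\tau+27\varepsilon+48bM^2/r.$$
Take $\tau=\sqrt{b\varepsilon/r}$ and let $\varepsilon\downarrow h_r$. ∎

We can now prove the main result.

**Theorem 3.7.** *Assume $H(\varphi)$ and $H_0$, and let $\lambda_n\to\lambda$. The following are equivalent.*

*(a) $(R_u)$ holds.*

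*(b) $h(S(\lambda_n),S(\lambda))\to0$ for every $F$ satisfying $H(F)$ and $(W_u)$.*

*(c) $h(S_r(\lambda_n),S_r(\lambda))\to0$ for all $r$ in some unbounded subset of $(0,\infty)$.*

*Proof.* Assume (a). In (12) we have $\|z_j\|\le R$ and $\|f\|\le\psi$, and $l$ depends only on $\varepsilon$. Proposition 3.1 and $(W_u)$ give $\limsup_nh(S(\lambda_n),S(\lambda))\le C\sqrt\varepsilon$ for every $\varepsilon$. This proves (b). Clearly (b) implies (c).

Assume (c). In (13) take $\mu=\lambda_n$, let $n\to\infty$, and then let $r\to\infty$. We find that $p(f,\lambda_n)\to p(f,\lambda)$ uniformly on bounded subsets of $L^\infty(T,H)$. If $\|f\|_2\le\rho$, replacing $f$ by zero where $\|f\|>M$ changes it by at most $\rho^2/M$ in $L^1$. By (2), the convergence is therefore uniform on bounded subsets of $L^2(T,H)$. Proposition 3.1 gives (a). ∎

**Theorem 3.8.** *Assume $H(\varphi)$ and $H_0$, and let $\lambda_n\to\lambda$. The following are equivalent.*

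*(a) $(R_u)$ holds, and $\varphi(t,\cdot,\lambda)$ is of compact type for every $t\in T_0\setminus\{b\}$.*

*(b) For every $F$ satisfying $H(F)$ and $(W)$, $\overline{S(\lambda)}$ is compact and $\overline{S(\lambda_n)}\to\overline{S(\lambda)}$ in the Vietoris (equivalently, Hausdorff) sense.*

*Proof.* Assume (a). By Lemma 2.2(a), the points $y(t_j)$, $j<l$, of all polygons for $\lambda$ lie in fixed compact sets. The nodes can thus be chosen from finite sets. Proposition 3.1, $(W)$ and (12) give Hausdorff convergence. Compactness follows as in Theorem 3.5.

Assume (b). Theorem 3.7 gives $(R_u)$, and every $S_r(\lambda)$ is compact. Fix $s\in T_0\setminus\{b\}$ and a large $c_0$. Let $y$ satisfy $\|y\|\le c_0$ and $\varphi(s,y,\lambda)\le c_0$, and let $w$ be the unforced solution starting from $y$ at time $s$.

Define $X\in S_r(\lambda)$ by using the zero control until time $s$ and the feedback $r\,\partial\|\cdot\|(X-w)$ afterwards. While $X\ne w$, their distance decreases at rate at least $r$. For large $r$, they therefore meet by time $s+C/r$, with $C$ independent of $y$ and $r$. By (7), $y$ is within $C'r^{-1/2}$ of the compact set
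$$\{x(t):x\in S_r(\lambda),\ t\in T\}.$$
The closed set of all such $y$ is thus totally bounded, and hence compact. ∎

**Corollary 3.9.** *Assume $H(\varphi)$, $H_0$, $H(F)$ and $(W)$. Suppose that $\varphi(t,\cdot,\lambda_n)\to\varphi(t,\cdot,\lambda)$ in the sense of Mosco for $t\in T_0$. Then $\overline{S(\lambda_n)}\to\overline{S(\lambda)}$ in the sense of Kuratowski. The limit is compact, and the convergence holds in the Hausdorff and Vietoris senses, in either of the following cases:*

1. *the sets $\bigcup_{\mu\in B}\{x:\|x\|^2+\varphi(t,x,\mu)\le c\}$ are relatively compact for $t\in T_0$ and $c>0$;*
2. *$F(\cdot,\cdot,\lambda)$ has compact values.*

*Proof.* Mosco convergence implies pointwise convergence of the resolvents [2, Theorem 3.66 and Proposition 3.60]. Lemma 2.2(c) and dominated convergence give $(R)$. Theorem 3.5 proves the first assertion and case 2.

In case 1, fix $t\in T_0$ and a bounded sequence $z_n$. Along a subsequence, $z_n\rightharpoonup z$ and $j_n=J(t,z_n,\lambda_n)$ converges strongly, by Lemma 2.2(c). Firm nonexpansiveness gives
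$$\|j_n-J(t,z,\lambda_n)\|^2\le(z_n-z,\ j_n-J(t,z,\lambda_n))\to0.$$
Hence $j_n\to J(t,z,\lambda)$. The same argument applies to $J(t,z_n,\lambda)$. The resolvents therefore converge uniformly on bounded sets for each $t\in T_0$. Dominated convergence gives $(R_u)$, and Theorem 3.8 applies. ∎

This corollary contains Theorems 3.3, 3.5 and 3.6 of [18]. We finish the section with a rate.

**Theorem 3.10.** *Assume $H(\varphi)$, $H_0$ and $H(F)$, and let $B\subseteq E$ be compact. There are $\rho,C>0$ with the following property. Let $\lambda,\mu\in B$, $\chi\in L^1_+$ and $\delta\in L^2_+$. Suppose that, for a.e. $t$,*
$$h(F(t,z,\lambda),F(t,z,\mu))\le\chi(t)\qquad(\|z\|\le\rho).$$
*Suppose also that one of the following conditions holds.*

*(a) For a.e. $t$, every point of either epigraph of $\varphi(t,\cdot,\lambda)$, $\varphi(t,\cdot,\mu)$ that lies in $\rho\mathbb B\times[-\rho,\rho]$ is within $\delta(t)$ of the other epigraph.*

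*(b) $\delta$ is constant, and $\|J(t,z,\lambda)-J(t,z,\mu)\|\le\delta(1+\|z\|)$ for a.e. $t$ and all $z$.*

*Then*
$$h(S(\lambda),S(\mu))\le C\bigl(\|x_0(\lambda)-x_0(\mu)\|+\|\chi\|_1+\|\delta\|_2^{1/2}\bigr).$$

*Proof.* Let $\rho$ exceed $R$ and the constant of Lemma 2.2(a) for forcing terms bounded by $\psi$. Let $x=p(g,\mu)\in S(\mu)$, with $g(t)\in F(t,x(t),\mu)$. Construct an $\varepsilon$-polygon $(y,f,\zeta)$ for $\lambda$ as follows. At each step take a selection $f'$ of $F(\cdot,z_j,\mu)$ aimed at $x$, and let $f(t)$ be its projection onto $F(t,z_j,\lambda)$. Put $\xi=-\dot x-g$ and $\xi'=-\dot y-f$.

In case (a), the subgradient inequality gives
$$(\xi,y-x)\le\varphi(t,y,\lambda)-\varphi(t,x,\mu)+\delta(1+\|\xi\|).$$
Adding the symmetric inequality, we get
$$(\xi-\xi',x-y)\ge-\delta(2+\|\xi\|+\|\xi'\|).$$

In case (b), put $e=J(t,y+\xi',\mu)-y$. Then $\|e\|\le\delta(1+\|y+\xi'\|)$ and $\xi'-e\in\partial\varphi(t,y+e,\mu)$. Monotonicity gives
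$$(\xi-\xi',x-y)\ge-\|e\|(\|\xi-\xi'\|+\|x-y\|).$$

In both cases, $(\xi-\xi',x-y)\ge-\omega(t)$ with $\|\omega\|_1\le C\|\delta\|_2$. Consequently
$$\tfrac12\tfrac d{dt}\|x-y\|^2\le\omega+k(\|x-y\|+\varepsilon)^2+2\psi\varepsilon+\chi\|x-y\|.$$
Gronwall's and Young's inequalities bound $\|x-y\|_\infty$ by the asserted quantity plus $C\sqrt\varepsilon$. Apply Proposition 3.3(a), let $\varepsilon\to0$, and interchange $\lambda$ and $\mu$. ∎

## 4. SENSITIVITY ANALYSIS OF OPTIMAL CONTROL PROBLEMS

Consider the value function
$$m(\lambda)=\inf\{\eta(x,\lambda):x\in S(\lambda)\}.$$
Control systems with state-dependent control constraints take this form once the control is eliminated; see [18, Section 4]. Without compactness, the infimum need not be attained. For a sequence $\lambda_n\to\lambda$ we assume:

**$H(\eta)$:** On bounded subsets of $C(T,H)$, the real-valued cost $\eta(\cdot,\lambda)$ is uniformly continuous and $\eta(\cdot,\lambda_n)\to\eta(\cdot,\lambda)$ uniformly.

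**Theorem 4.1.** *Assume $H(\varphi)$ and $H_0$.*

*(a) If $H(F)$, $(R_u)$, $(W_u)$ and $H(\eta)$ hold, then $m(\lambda_n)\to m(\lambda)$. If $x_n\in S(\lambda_n)$ and $\eta(x_n,\lambda_n)-m(\lambda_n)\to0$, there is a minimizing sequence $y_n\in S(\lambda)$ with $\|x_n-y_n\|_\infty\to0$.*

*(b) $(R_u)$ holds if and only if, for each field $F\equiv r\mathbb B$, the values converge uniformly over all $1$-Lipschitz costs that do not depend on the parameter.*

*Proof.* (a) The solution sets lie in one ball, on which $\eta(\cdot,\lambda)$ is bounded and uniformly continuous. By Theorem 3.7, every element of $S(\lambda_n)$ is within $o(1)$ of an element of $S(\lambda)$, and conversely, uniformly in the element. The corresponding costs differ by $o(1)$. Both assertions follow.

(b) Nonempty bounded sets $D,D'\subseteq C(T,H)$ satisfy
$$h(D,D')=\sup_\eta\,\bigl|\inf_D\eta-\inf_{D'}\eta\bigr|,$$
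where $\eta$ ranges over the $1$-Lipschitz functions. The inequality $\ge$ is immediate, and the costs $\|\cdot-x\|_\infty$ give the reverse inequality. Apply Theorem 3.7. ∎

## 5. EXAMPLES

**(i) Homogenization on the whole space.** Let $H=L^2(\mathbb R^N)$ and $E=[0,1]$. Let $\mathbf a$ be a bounded, measurable, periodic, symmetric and uniformly positive definite matrix. For $\lambda>0$ put
$$\varphi(x,\lambda)=\tfrac12\int_{\mathbb R^N}(\mathbf a(z/\lambda)Dx,Dx)\,dz$$
on $H^1(\mathbb R^N)$, and $+\infty$ elsewhere. For $\lambda=0$ use the homogenized matrix. Birman and Suslina [5] proved that the resolvents satisfy
$$\|J(\cdot,\lambda)-J(\cdot,0)\|_{\mathcal L(H)}\le C\lambda.$$
For a fixed $x_0\in H^1(\mathbb R^N)$ and any parameter-independent field satisfying $H(F)$, Theorem 3.10 gives
$$h(S(\lambda),S(0))\le C\sqrt\lambda.$$
This includes distributed controls in a ball of $L^2(\mathbb R^N)$, for which neither compactness alternative of [18] holds.

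**(ii) Differential variational inequalities.** Let $\varphi(t,\cdot,\lambda)$ be the indicator of a nonempty closed convex set $K(t,\lambda)$. Then $H(\varphi)$ holds if the excess of $K(t,\lambda)$ over $K(s,\lambda)$ is at most $\int_t^sv$ for $t\le s$, with a fixed $v\in L^2_+$. Here $J$ is the metric projection.

For example, take $H=L^2(\mathbb R)$, $E=[0,1]$, $x_0=0$ and
$$K(t,\lambda)=\{x:x=0\text{ a.e. on }(t+\lambda,\infty)\}.$$
These sets increase with $t$. Fubini's theorem gives
$$\int_0^b\|J(t,z,\lambda)-J(t,z,\mu)\|^2dt\le|\lambda-\mu|\,\|z\|^2.$$
Thus $(R_u)$ holds along every convergent sequence. Yet for $\lambda\ne\mu$ the two projections are at operator distance $1$ at every time. The supremum over $z$ in $(R_u)$ therefore cannot be moved inside the integral.

**(iii) Pointwise convergence does not suffice in Theorem 3.7.** Let $(e_n)$ be an orthonormal basis of an infinite-dimensional $H$, and let $x_0=0$ and $\varphi(\cdot,\lambda)=0$.

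First let $\varphi(\cdot,\lambda_n)$ be the indicator of $\operatorname{span}\{e_1,\dots,e_n\}$. These functions converge to $0$ in the sense of Mosco. Let $F\equiv D$ be nonempty, closed and bounded. Each $S(\lambda_n)$ is totally bounded, whereas $S(\lambda)$ contains the curves $-tv$ for $v\in D$. Hence Hausdorff convergence holds only if $D$ is compact. The compactness of values in Theorem 3.5(c) cannot be dropped.

Next let all the potentials vanish, and put $F(x,\lambda_n)=\mathbb B-(x,e_n)e_n$ and $F(x,\lambda)=\mathbb B$. Then $(W)$ holds. However, $(e^t-1)e_n\in S(\lambda_n)$, while every $x\in S(\lambda)$ satisfies $\|x(t)\|\le t$. Thus $(W_u)$ cannot be replaced by $(W)$ in Theorem 3.7.

**(iv) The exponent $1/2$ is optimal.** Take $H=\mathbb R$, $b=1$, $E=[0,1]$ and $x_0=0$.

For Theorem 3.10(a), let $F=\{0\}$ and $\varphi(x,\lambda)=\max\{x^2/2,\lambda x+\lambda^2\}$. Then $0\le\varphi(\cdot,\lambda)-\varphi(\cdot,0)\le\frac32\lambda^2$. The solution equals $-\lambda t$ on $[0,\frac12]$, so $h(S(\lambda),S(0))\ge\lambda/2$.

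For Theorem 3.10(b), let $\varphi(x,\lambda)=x^2/(2\lambda)$ for $\lambda>0$, and let $\varphi(\cdot,0)$ be the indicator of $\{0\}$. We can take $\delta=\lambda$. With $F=\{-t^{-c}\}$ and $0<c<\frac12$, the solution satisfies $x(\lambda)\ge e^{-1}\lambda^{1-c}$. The limit solution vanishes. Since $c$ may be arbitrarily close to $\frac12$, no larger exponent is valid for all fields.

**(v) The subdifferential structure is needed.** Let $\mathcal R$ be the rotation of $\mathbb R^2$ through a right angle. The resolvents of the maximal monotone operators $n\mathcal R$ tend in norm to $0$, which is the resolvent of the normal cone to $\{0\}$. For a unit vector $e$, the curve $te^{-nt\mathcal R}e$ solves $-\dot x\in n\mathcal Rx+\mathbb B$ with $x(0)=0$, and has norm $t$. The limit inclusion has only the zero solution. Thus Theorem 3.7 does not extend to arbitrary maximal monotone operators, even in the plane.
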